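# Worst-Case Optimality of Hierarchical Voting under Conformity and Selective Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

Among independent and equally competent voters, direct majority voting is more accurate than hierarchical voting. We study electorates whose opinions are correlated along a tree, with each node sharing its parent's opinion with probability $\epsilon=(1+\theta)/2$. We compare all voting rules by the accuracy they guarantee when conformity or abstention depends on opinions in an unknown way. First, suppose that any dissenter may conform. For every odd group size $k$ and every number of tiers, we prove that hierarchical majority voting is the unique optimal rule whenever some rule guarantees more than a coin toss. For arbitrary trees and unequal competencies, a hierarchy with capped margins is optimal. Second, suppose that a random fraction $\alpha>0$ of voters may abstain. For large $k$, the outcome of a deep hierarchy can be made reliable above the threshold $\theta=(1+o(1))[\alpha/(2-\alpha)+\sqrt{\ln k/k}]$. Hierarchical majority voting attains this threshold, and below it no rule guarantees more than a coin toss. Arbitrarily rare selective abstention therefore raises the classical threshold $k\theta^2=1$ to about $\ln k$. The threshold is also about $\ln k$ when only dissenters may abstain, which determines the large-degree threshold of the semirandom broadcast model of Moitra, Perry, and Wein.

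## Introduction

According to Condorcet's jury theorem [1], a majority of many independent voters is almost certain to be correct if each voter is correct with probability $\epsilon>1/2$. Under these assumptions, dividing the electorate into groups and taking a majority of the group decisions only loses information [2–4]. Unequal competencies do not change this conclusion, because the best rule is then a direct vote with logarithmic weights [5, 6].

Böttcher and Kernell [7] extended the comparison to multi-tier systems. They also showed by example that a hierarchy can outperform a direct vote when abstention and competence are correlated within groups, and they proposed correlated information as a subject for further study. Kao and Couzin [8] found that subdivided groups can benefit when information is correlated. These findings raise a more basic question. Is hierarchical voting ever the *best* response to correlated opinions and uneven participation, or does it merely compare well with one alternative?

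A standard model of nested correlations lets opinions pass down a tree, from regions to districts to voters, with independent errors at each step [9, 10]. Let each unit have $k$ subunits, and put $\theta=2\epsilon-1$. As the number of tiers grows, the ballots remain informative exactly when $k\theta^2>1$, and direct majority voting attains this threshold [11–13]. Hierarchical majority voting needs approximately $k\theta^2>\pi/2$ for large $k$ [14]. So this form of correlation, by itself, still favors direct voting.

The closest earlier results concern perturbations of the tree model. Moitra, Perry, and Wein [15] let an adversary delete nodes that disagree with their parents. They proved that this shifts the threshold on Poisson trees. They also showed that hierarchical majority voting succeeds for $k\theta^2\geq(1+o(1))\ln k$, even if the adversary controls entire dissenting subtrees. Hopkins and Li [16] let an adversary alter a small random fraction of the ballots and proved that belief propagation is robust when $k\theta^2$ exceeds a constant multiple of $\ln k$. To our knowledge, it was not known whether the logarithm is necessary in either model, or whether hierarchical majority voting is optimal in any model of this kind.

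In this paper, we compare hierarchical voting with all possible rules, including randomized and non-monotone ones. We first study conformity, in which dissenters may adopt the opinion of their unit. We find an optimal rule on every finite tree and show that, on homogeneous trees, it is hierarchical majority voting whenever any rule is useful. The proof builds on Huber's least favorable distributions [17], which have also been used in decentralized detection [18]. The additional step is to show that conformity alone can produce these distributions at all tiers at once.

Next, we study abstention. We show that an arbitrarily small influence on turnout can be amplified from tier to tier, without leaving a statistical trace, until it erases all information. This gives asymptotically sharp thresholds and shows that the logarithm in [15, 16] cannot be removed.

## A model of hierarchical voting with correlated opinions

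We represent society by a finite rooted tree. Its leaves are *voters* and its other nodes are *units*. Every node $v$ holds an opinion $\sigma_v\in\{-1,+1\}$. The opinion $\sigma_o$ of the root is the correct outcome and is uniformly distributed. For every other node,

$$\sigma_v=\xi_v\,\sigma_{\mathrm{parent}(v)},\qquad \Pr(\xi_v=+1)=\epsilon_v ,$$

where the signs $\xi_v$ are independent of each other and of $\sigma_o$. We call $v$ a *dissenter* if $\xi_v=-1$. We assume $1/2<\epsilon_v<1$ for voters and $1/2<\epsilon_v\leq1$ for units. Setting $\epsilon_v=1$ for all units gives independent voters.

In a *homogeneous* system, every unit has the same odd number $k\geq3$ of children, and all competencies equal $\epsilon=(1+\theta)/2<1$. Voters form tier $0$ and the root forms tier $n$, so there are $N_{\rm d}=k^n$ voters.

Each voter casts her opinion as a ballot, or the ballot $0$ if she abstains. We consider three departures from the baseline model.

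- **Conformity.** Any set of dissenters may conform. That is, any of the signs $\xi_v=-1$ may be changed to $+1$ before opinions are computed.
- **Abstention at rate at most $\alpha$.** Each voter is independently *reluctant* with probability $\alpha\in(0,1]$. Any set of reluctant voters may abstain.
- **Abstention of dissenters.** Any set of dissenters may abstain, together with all voters below them. This is the perturbation introduced in [15].

In each case, a *mechanism* chooses the set. It may use randomization and may depend on all variables of the model. A *voting rule* $F$ is any possibly randomized function of the tree and the ballots. Its *guaranteed reliability* and the best such guarantee are

$$\rho(F)=\inf_{\text{mechanisms}}\Pr(F=\sigma_o),\qquad \rho^*=\sup_F\rho(F).$$

A coin toss shows that $\rho^*\geq1/2$. Mechanisms need not be deliberate. For example, conformity covers every process in which nodes form their opinions in turn, each agreeing with its parent with conditional probability *at least* $\epsilon_v$.

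In *hierarchical majority voting*, each voter reports her ballot and each unit reports the sign of the sum of its children's reports, with $\operatorname{sign}0=0$. *Direct majority voting* takes the sign of the sum of all ballots. A final tie is broken by a fair coin.

We begin with a simple observation about systems with few stages. A *$t$-stage system* consists of $t$ rounds of committees, with a single committee in the last round. Each committee takes a majority vote, with fixed nonnegative weights, of ballots and earlier committee decisions. Committees may overlap and need not follow the tree.

**Theorem 1.** *Consider a homogeneous system with fixed $k$ and $\epsilon$.*

*(i) Under conformity, every $t$-stage system has $\rho\leq2^t\epsilon^n$.*

*(ii) Under either form of abstention, direct majority voting has $\rho\to0$ as $n\to\infty$.*

The proof is in Appendix A. Under conformity, a committee system thus needs at least a constant multiple of $\ln N_{\rm d}$ stages just to match a coin toss.

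## Influence of conformity

Let

$$h_k(q)=\sum_{j>k/2}\binom kj q^j(1-q)^{k-j}$$

be the reliability of a majority of $k$ independent votes. We allow the parameters to depend on the tier. Units in tier $i$ have an odd number $k_i\geq3$ of children, and nodes in tier $i<n$ have competence $\epsilon_i$. Define

$$q_0=\epsilon_0,\qquad q_i=\epsilon_i\,h_{k_i}(q_{i-1})\quad(1\leq i<n). \tag{1}$$

**Theorem 2.** *Suppose that $q_0\geq q_1\geq\dots\geq q_{n-1}$, as is the case in every homogeneous system. Under conformity,*

$$\rho^*=\max\left\{\tfrac12,\ h_{k_n}(q_{n-1})\right\}.$$

*If $\rho^*>1/2$, hierarchical majority voting is the only rule that attains $\rho^*$.*

We prove Theorem 2 in Appendix C. In the homogeneous case, recursion (1) appears in [15] as the worst-case performance of hierarchical majority voting. Theorem 2 shows that it also limits every other rule, at every finite size.

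For a homogeneous system, put $\epsilon_{\rm c}=\min_{0<q\leq1}q/h_k(q)$. The sequence $q_i$ decreases to the largest solution $q_\infty$ of $q=\epsilon h_k(q)$. If $\epsilon\geq\epsilon_{\rm c}$, this solution is positive. It then satisfies $h_k(q_\infty)>q_\infty$, so it exceeds $1/2$. If $\epsilon<\epsilon_{\rm c}$, then $q_\infty=0$ and $\rho^*=1/2$ for all large $n$.

For example, groups of three have $\epsilon_{\rm c}=8/9$, where the limiting guarantee jumps from $1/2$ to $27/32$. At $\epsilon=0.9$, hierarchical majority voting guarantees at least $25/27$ for any number of tiers. The guarantee of direct voting is at most $2\cdot0.9^n$.

Theorem 2 also applies approximately to weak voters in large groups. Suppose that the system above the voters is homogeneous and has $\rho^*>1/2$ when its $l$ lowest units are treated as voters. If no voter conforms, the ballots can be simulated from the opinions of these units, so no rule exceeds that value. On the other hand, except with probability $l\exp[-k_1(2\epsilon_0-1)^2/2]$, all $l$ units have a majority of non-dissenters and report their own opinions. Hierarchical majority voting is therefore within this amount of optimal.

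The ordering condition cannot simply be dropped, since direct voting is optimal for independent, equally competent voters. The general solution lies between the two systems. Write $[x]_c=\max\{-c,\min\{x,c\}\}$. A voter $v$ receives the score $w_v=c_v\sigma_v$, where $c_v=\ln[\epsilon_v/(1-\epsilon_v)]$. A unit adds its children's scores and passes on a capped total:

$$L_v=\sum_{u\text{ child of }v}w_u,\qquad w_v=[L_v]_{c_v}.$$

The *capped-margin rule* selects the sign of $L_o$ and breaks ties by a fair coin.

The caps are computed from the bottom up. For a voter $u$, let $W_u$ equal $c_u$ with probability $\epsilon_u$ and $-c_u$ otherwise. For a unit $v$, let $T_v$ be the sum of the independent variables $W_u$ of its children. If $v\neq o$, define

$$c_v=\min\left\{c\geq0:\ \epsilon_v\,\mathbb E\left(e^{-c-T_v}-1\right)_+\leq1-\epsilon_v\right\}, \tag{2}$$

where $x_+=\max\{x,0\}$. Let $W_v$ equal $[T_v]_{c_v}$ with probability $\epsilon_v$ and $-c_v$ otherwise, the choice being independent of $T_v$.

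**Theorem 3.** *Under conformity, the capped-margin rule is optimal on every finite tree and for all competencies allowed by the model. Its guarantee is*

$$\rho^*=\Pr(T_o>0)+\tfrac12\Pr(T_o=0).$$

The proof is also in Appendix C. If all units have competence one, the caps never bind and we recover the weighted direct vote of [5, 6]. In the setting of Theorem 2, a margin of a single vote already reaches the cap. A landslide within a unit is then no more convincing than a narrow win, because it may reflect conformity to a mistaken local opinion.

## Influence of abstention

Abstention gives a mechanism less freedom. No opinion is changed, every ballot that is cast is sincere, and the rule can see who stayed home. Nevertheless, hierarchical majority voting has the best possible threshold as groups become large. Define

$$\theta^*(k,\alpha)=\frac{\alpha}{2-\alpha}+\sqrt{\frac{\ln k}{k}} .$$

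**Theorem 4.** *Consider homogeneous systems with abstention at rate at most $\alpha$. For every $\eta\in(0,1)$, there is a $k_0$ such that the following hold for all odd $k\geq k_0$ and all $\alpha\in(0,1]$.*

*(i) If $\theta\geq(1+\eta)\theta^*$, hierarchical majority voting has $\rho\geq1-k^{-1/2}$ for every $n$.*

*(ii) If $\theta\leq(1-\eta)\theta^*$, then $\rho^*=1/2$ for all sufficiently large $n$.*

*Moreover, for every odd $k\geq3$ and every $\alpha>0$, the conclusion of (ii) holds whenever $1-h_k(\epsilon)>5\theta/2$.*

The first term of $\theta^*$ is the advantage that selective abstention can cancel voter by voter. The second term does not vanish as $\alpha\to0$. For example, take $k=10{,}001$ and $\epsilon=0.508$. Then $k\theta^2\approx2.56$, so with full turnout direct voting is informative at every depth. However, $1-h_k(\epsilon)\approx0.055$ exceeds $5\theta/2=0.04$. If one voter in a million is reluctant, no rule guarantees more than a coin toss once there are enough tiers.

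The intuition is as follows. Shifting the probabilities of $k$ reports by a small amount $\delta$ moves their sum by about $\sqrt k\,\delta$ standard deviations. This changes the error probability of the unit by roughly $\sqrt k\,e^{-k\theta^2/2}\delta$. Small shifts therefore grow from tier to tier when $k\theta^2$ is below $\ln k$. This reasoning concerns one particular rule, and another rule might detect the shifts and correct for them. In Appendices D and E, we exclude this possibility by making the entire distribution of ballots identical under the two outcomes.

Replacing each abstention by a random ballot keeps the two distributions identical. Part (ii) thus also applies when a random fraction $\alpha$ of the ballots may be altered, as in [16].

Our last theorem concerns abstention of dissenters. It includes the *Poisson systems* of [15], in which units have independent Poisson numbers of children with mean $k$, all competencies equal $\epsilon$, and the voters are the nodes at depth $n$. Probabilities then include the randomness of the tree.

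**Theorem 5.** *Consider homogeneous or Poisson systems with abstention of dissenters. For every $\eta\in(0,1)$ and all sufficiently large $k$, the following hold.*

*(i) If $\theta\geq(1+\eta)\sqrt{\ln k/k}$, hierarchical majority voting has $\rho\geq1-k^{-1/2}$ for every $n$.*

*(ii) If $\theta\leq(1-\eta)\sqrt{\ln k/k}$, then $\rho^*\to1/2$ as $n\to\infty$. This holds even if only individual voters who disagree with their own group may abstain.*

Part (i) is essentially due to [15], and Theorem 4(i) follows from the same argument. The matching impossibility results are new. Hierarchical majority voting does not need to see the abstainers, and part (ii) holds for rules that do see them. The threshold is therefore the same if abstainers are deleted from the tree, as they are in [15].

## Discussion and conclusion

With independent voters, discarding local margins is the weakness of a hierarchy. We have shown that it becomes the right policy when those margins may reflect social pressure. Under conformity, hierarchical majority voting is the unique optimal rule in every homogeneous system in which any rule is useful. Under selective abstention, it attains the best possible threshold to leading order in the group size. The advantage over direct voting observed in [7] thus extends, in these models, to a comparison with all voting rules.

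These results concern worst-case guarantees. The least favorable mechanisms are coordinated across the electorate, and a designer who knows the actual mechanism may do better. We also assume that voting districts coincide with the units through which opinions spread.

Several questions remain. We have not determined the exact abstention threshold or an exactly optimal rule for a fixed group size. It would also be useful to know how much reliability is lost when districts only approximate social units, and whether similar conclusions hold when those units overlap.

## References

1. Condorcet, M. de. *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix* (1785).
2. Boland, P. J. Majority systems and the Condorcet jury theorem. *The Statistician* **38**, 181–189 (1989).
3. Boland, P. J., Proschan, F. & Tong, Y. L. Modelling dependence in simple and indirect majority systems. *J. Appl. Probab.* **26**, 81–88 (1989).
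4. Berg, S. Indirect voting systems: Banzhaf numbers, majority functions and collective competence. *Eur. J. Polit. Econ.* **13**, 557–573 (1997).
5. Nitzan, S. & Paroush, J. Optimal decision rules in uncertain dichotomous choice situations. *Int. Econ. Rev.* **23**, 289–297 (1982).
6. Shapley, L. & Grofman, B. Optimizing group judgmental accuracy in the presence of interdependencies. *Public Choice* **43**, 329–343 (1984).
7. Böttcher, L. & Kernell, G. Tradeoffs in hierarchical voting systems. arXiv:2110.02298 (2021).
8. Kao, A. B. & Couzin, I. D. Modular structure within groups causes information loss but can improve decision accuracy. *Phil. Trans. R. Soc. B* **374**, 20180378 (2019).
9. Gelman, A., Katz, J. N. & Tuerlinckx, F. The mathematics and statistics of voting power. *Stat. Sci.* **17**, 420–435 (2002).
10. Häggström, O., Kalai, G. & Mossel, E. A law of large numbers for weighted majority. *Adv. Appl. Math.* **37**, 112–123 (2006).
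11. Kesten, H. & Stigum, B. P. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Stat.* **37**, 1463–1481 (1966).
12. Bleher, P. M., Ruiz, J. & Zagrebnov, V. A. On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. *J. Stat. Phys.* **79**, 473–482 (1995).
13. Evans, W., Kenyon, C., Peres, Y. & Schulman, L. J. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* **10**, 410–433 (2000).
14. Mossel, E. Recursive reconstruction on periodic trees. *Random Struct. Algorithms* **13**, 81–97 (1998).
15. Moitra, A., Perry, W. & Wein, A. S. How robust are reconstruction thresholds for community detection? *Proc. STOC* (2016). arXiv:1511.01473.
16. Hopkins, S. B. & Li, A. Adversarially-robust inference on trees via belief propagation. *Proc. COLT* (2024).
17. Huber, P. J. A robust version of the probability ratio test. *Ann. Math. Stat.* **36**, 1753–1758 (1965).
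18. Veeravalli, V. V., Başar, T. & Poor, H. V. Minimax robust decentralized detection. *IEEE Trans. Inf. Theory* **40**, 35–40 (1994).
19. Santha, M. & Vazirani, U. V. Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.* **33**, 75–87 (1986).

## Appendix A: Direct voting and systems with few stages

We prove Theorem 1. For (i), let every dissenter below another dissenter conform. We call this the *inherited-error mechanism*. A voter is then correct exactly when her path to the root originally contained no dissenter, which has probability $\epsilon^n$.

A committee can be correct only if its correct inputs carry at least half of its weight. If each input is correct with probability at most $p$, Markov's inequality bounds the probability of this event by $2p$. Induction over the stages gives $\rho\leq2^t\epsilon^n$.

For (ii), let a voter abstain exactly when she is reluctant, a dissenter, and correct. Under abstention of dissenters, use the same mechanism with $\alpha=1$. Given the opinions of all units, the ballots are independent. A ballot multiplied by $\sigma_o$ has mean $\theta$ in a tier-1 unit with the correct opinion, and mean $-\theta-\alpha(1-\epsilon)$ in one with the wrong opinion.

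We have $\mathbb E\sigma_u\sigma_v=\theta^{\operatorname{dist}(u,v)}$, and the distance between two uniformly chosen tier-1 units tends to infinity in probability. The average opinion in tier 1 therefore tends to zero in mean square. Hence the average ballot multiplied by $\sigma_o$ tends in probability to $-\alpha(1-\epsilon)/2<0$. ∎

## Appendix B: Attainable distributions

The *record* of a node is its subtree together with the ballots in that subtree. Fix a type of mechanism and a sign $s$.

For a unit $v$, let $\mathcal A_v^s$ be the set of laws of its record that mechanisms acting strictly below $v$ can produce when $\sigma_v=s$. For a node $v\neq o$, let $\mathcal B_v^s$ be the set of laws that mechanisms acting at and below $v$ can produce when its parent has opinion $s$. Both sets are convex because mechanisms may randomize. We use three further facts.

**(B1)** If $v\neq o$ is a unit, $P\in\mathcal A_v^s$, and $R\in\mathcal A_v^{-s}$, then $\epsilon_vP+(1-\epsilon_v)R\in\mathcal B_v^s$. The mechanism reads $\xi_v$ and produces $P$ or $R$ accordingly. Under conformity, $\epsilon_v$ can be replaced by any number in $[\epsilon_v,1]$, by letting $v$ conform with a suitable probability.

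**(B2)** Consider a law for the record of $v$ under which the number $d$ of children has its prescribed distribution. Suppose that the conditional law of the record of each child $u$, given $d$ and the records of the earlier children, always lies in $\mathcal B_u^s$. Then the law lies in $\mathcal A_v^s$. The underlying variables in different subtrees are independent, so the mechanism can treat the children in turn and produce the required conditional law each time.

**(B3)** If $P^+\in\mathcal A_o^+$ and $P^-\in\mathcal A_o^-$, every rule satisfies

$$\rho(F)\leq\frac12\sum_x\sum_{s=\pm}P^s(x)\Pr(F(x)=s)\leq\frac12\sum_x\max\{P^+(x),P^-(x)\}. \tag{3}$$

In particular, $\rho^*=1/2$ if $\mathcal A_o^+$ and $\mathcal A_o^-$ intersect.

## Appendix C: Optimal rules under conformity

We first prove Theorem 3.

**Guarantee of the capped-margin rule.** By symmetry, take $\sigma_o=+1$. Under every mechanism, a voter with no dissenter on her path to the root votes $+1$. Under the inherited-error mechanism, all other voters vote $-1$. Since $L_o$ is nondecreasing in each ballot, this mechanism is a worst case.

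We have $T_v\geq-\sum_uc_u$, where $u$ ranges over the children of $v$. Thus (2) gives $c_v\leq\sum_uc_u$. By induction, a node all of whose ballots are $-1$ has score $-c_v$. A second induction shows that, under inherited errors, the score of a node whose parent is correct has the law of $W_v$. Hence $L_o$ has the law of $T_o$, and the rule guarantees $\Pr(T_o>0)+\frac12\Pr(T_o=0)$.

**Least favorable distributions.** For each $v\neq o$, we construct strictly positive laws $Q_v^+$ and $Q_v^-$ on its $\pm1$ ballot vectors such that

$$Q_v^-(x)=Q_v^+(-x),\qquad \ln\frac{Q_v^+}{Q_v^-}=w_v,\qquad w_v\text{ has the law of }W_v\text{ under }Q_v^+. \tag{4}$$

For a voter, let $Q_v^s$ give the ballot $s$ probability $\epsilon_v$. For a unit, let $P_v^s$ be the product of the laws $Q_u^s$ of its children. Then $\ln(P_v^+/P_v^-)=L_v$, and $L_v$ has the law of $T_v$ under $P_v^+$.

Now let $v\neq o$ be a unit and drop the subscript $v$. We set

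$$Q^+=\epsilon P^++\varphi(L)P^-, \tag{5}$$

where $\varphi$ is defined below, and let $Q^-$ be the mirror image of $Q^+$.

If $c>0$, take $\varphi(L)=\epsilon(e^{-c}-e^{L})_+$, as in Huber's construction [17]. By continuity, equality holds in (2), so $\varphi(L)P^-$ has mass $1-\epsilon$. Moreover,

$$Q^\pm=\epsilon\max\{P^\pm,e^{-c}P^\mp\},$$

which gives $\ln(Q^+/Q^-)=[L]_c$.

If $c=0$, put $\Omega=\sum_x\min\{P^+(x),P^-(x)\}$ and $\kappa=(2\epsilon-1)/\Omega$. Condition (2) says that $\epsilon(1-\Omega)\leq1-\epsilon$, or equivalently $\kappa\leq\epsilon$. Take $\varphi(L)=\epsilon-\kappa\min\{1,e^L\}$. Again $\varphi(L)P^-$ has mass $1-\epsilon$, and

$$Q^+=Q^-=\epsilon(P^++P^-)-\kappa\min\{P^+,P^-\}.$$

In both cases, $\varphi$ is nonnegative and nonincreasing, and $w=-c$ wherever $\varphi(L)>0$. Equation (5) now gives all the properties in (4).

**Attainability.** We prove two statements by induction from the leaves, together with their mirror images. In both, $f$ is any nonnegative nondecreasing function, normalized so that the measure in question has mass one.

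(a) For every unit $v$, we have $f(L_v)P_v^+\in\mathcal A_v^+$.

(b) For every node $v\neq o$, we have $f(w_v)Q_v^+\in\mathcal B_v^+$.

In (b), normalization and monotonicity imply $f(-c_v)\leq1$. For a voter, the ballot $-1$ therefore has probability $(1-\epsilon_v)f(-c_v)\leq1-\epsilon_v$. Conformity can produce this law.

Suppose that (b) holds for the children $u_1,\dots,u_d$ of $v$. Under $f(L_v)P_v^+$, the conditional law of the $j$th record given the earlier records is $g(w_{u_j})Q_{u_j}^+$, where

$$g(w)\ \propto\ \mathbb E f\Big(\sum_{i<j}w_{u_i}+w+\sum_{i>j}W_{u_i}\Big).$$

The function $g$ is nonnegative and nondecreasing. Thus (b) and (B2) give (a) for $v$.

Finally, suppose that (a) holds for a unit $v\neq o$. By (5),

$$f(w)Q^+=\epsilon f([L]_c)P^++f(-c)\varphi(L)P^-.$$

After normalization, the first term lies in $\mathcal A_v^+$ by (a). The second term has mass $f(-c)(1-\epsilon)\leq1-\epsilon$. If it is nonzero, its normalization lies in $\mathcal A_v^-$ by the mirror image of (a), because $\varphi$ is nonincreasing. Fact (B1) gives (b) for $v$.

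Taking $f=1$ at the root shows that $P_o^\pm\in\mathcal A_o^\pm$. Their log-likelihood ratio is $L_o$, so by symmetry the right side of (3) equals $\Pr(T_o>0)+\frac12\Pr(T_o=0)$. This is the guarantee of the capped-margin rule, which proves Theorem 3. ∎

**Proof of Theorem 2.** In a homogeneous system, $q_1\leq\epsilon=q_0$. Since $q\mapsto\epsilon h_k(q)$ is increasing, the whole sequence is nonincreasing.

We claim that, as long as $q_i>1/2$, the cap in tier $i$ is $c_i=\ln[q_i/(1-q_i)]$, each score is $c_i$ times the hierarchical majority report, and $\Pr(W_v=c_i)=q_i$. This holds for $i=0$.

Assume the claim for tier $i-1$, and write $h=h_{k_i}(q_{i-1})$. For $v$ in tier $i$, both $L_v$ and $T_v$ are odd multiples of $c_{i-1}$. The likelihood-ratio identity and symmetry give

$$\mathbb E\big[e^{-T_v};\,T_v<0\big]=\Pr(T_v>0)=h.$$

For $0\leq c\leq c_{i-1}$, the inequality in (2) therefore reads

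$$\epsilon_i\left[e^{-c}h-(1-h)\right]\leq1-\epsilon_i,\qquad\text{that is,}\qquad e^{-c}q_i\leq1-q_i .$$

Since $q_i\leq q_{i-1}$, we obtain

$$c_i=\max\left\{0,\ \ln\frac{q_i}{1-q_i}\right\}\leq c_{i-1}.$$

Hence $w_v=c_i\operatorname{sign}L_v$. If $q_i>1/2$, then $\Pr(W_v=c_i)=\epsilon_ih=q_i$, which proves the claim.

If $q_{n-1}\leq1/2$, the cap vanishes in the first tier with $q_i\leq1/2$. All later scores are zero, so $\rho^*=1/2\geq h_{k_n}(q_{n-1})$.

If $q_{n-1}>1/2$, the capped-margin rule is hierarchical majority voting and $\rho^*=h_{k_n}(q_{n-1})$. In this case $L_o$ never vanishes, so $P_o^+(x)\neq P_o^-(x)$ for every ballot vector $x$. Equality in (3) then forces $F(x)=\operatorname{sign}L_o(x)$ with probability one for every $x$. This proves uniqueness. ∎

## Appendix D: Amplifying a small influence on turnout

In this appendix, all competencies equal $\epsilon=(1+\theta)/2<1$. The numbers of children of different units are independent, with a common law $\pi$ that is not concentrated at zero. The sets of Appendix B then depend only on the tier, and we write them as $\mathcal A_i^s$ and $\mathcal B_i^s$.

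The *overlap* of two laws $\mu$ and $\mu'$ is $\sum\min\{\mu,\mu'\}$. It cannot decrease when the same random map is applied to both. Draw $d$ from $\pi$ and then $d$ independent signs with mean $x$. Let $\omega(x)$ be the overlap of this law with the corresponding law for mean $-x$. If $S$ is the sum of the signs with mean $x>0$, then

$$\omega(x)=2\Pr(S<0)+\Pr(S=0). \tag{6}$$

Flipping signs at random shows that $\omega$ is nonincreasing on $(0,1)$.

Call tier $i$ *$\delta$-adjustable with bias $x$* if there are laws $M_+,M_0,M_-$ on its records and numbers $a>b>0$, with $a+b\leq1$ and $x=(a-b)/(a+b)$, such that

$$a'M_s+b'M_{-s}+(1-a'-b')M_0\in\mathcal B_i^s \tag{7}$$

for both signs $s$ whenever $|a'-a|\leq\delta a$ and $|b'-b|\leq\delta b$.

In other words, a record is generated from a hidden symbol $+$, $0$, or $-$, and the mechanism has slight control over the probabilities of the symbols. We will use this control one child at a time, as in a Santha–Vazirani source [19].

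**Lemma.** *Suppose that tier $i$ is $\delta$-adjustable with bias $x\leq\theta$.*

*(a) If $\delta\geq\theta$, then $\mathcal A_n^+\cap\mathcal A_n^-\neq\emptyset$ for every $n>i$.*

*(b) If $\delta<\theta$, then tier $i+1$ is $\delta'$-adjustable with bias $\theta$, where $\delta'=\delta\,\omega(x)/(5\theta)$.*

*Proof.* For (a), choose $a'=b'=a(1-x)=b(1+x)$ in (7). This gives a law in $\mathcal B_i^+\cap\mathcal B_i^-$. Using it independently for all children gives a law in $\mathcal A_{i+1}^+\cap\mathcal A_{i+1}^-$. By (B1), that law also lies in $\mathcal B_{i+1}^+\cap\mathcal B_{i+1}^-$, and we can repeat the argument.

For (b), let $\mu^s$ be the law of $(d,z_1,\dots,z_d)$ in which $d$ has law $\pi$ and the symbols $z_j$ independently equal $s$, $-s$, or $0$ with probabilities $a$, $b$, and $1-a-b$. Let $\Omega$ be the overlap of $\mu^+$ and $\mu^-$. These laws arise by erasing signs of mean $\pm x$, and they are distinct, so $0<\omega(x)\leq\Omega<1$. Define the probability laws

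$$\nu_0=\frac{\min\{\mu^+,\mu^-\}}{\Omega},\qquad \nu_s=\frac{(\mu^s-\mu^{-s})_+}{1-\Omega}.$$

Any law on symbol vectors induces a law on tier-$(i+1)$ records, obtained by drawing the record of child $j$ from $M_{z_j}$, independently given the symbols. Let $M'_+,M'_0,M'_-$ be the laws induced by $\nu_+,\nu_0,\nu_-$.

Fix $s$ and put $m=\min\{1,\mu^{-s}/\mu^s\}$. For $|\beta|\leq\delta/(5\theta)<1/5$, put

$$f=1+\beta(m-\Omega).$$

Then $f\geq4/5$, and $f$ has mean one under $\mu^s$. Since $m\mu^s=\Omega\nu_0$ and $(1-m)\mu^s=(1-\Omega)\nu_s$, we have

$$f\mu^s=\lambda_\beta\,\nu_s+(1-\lambda_\beta)\,\nu_0,\qquad \lambda_\beta=(1-\Omega)(1-\beta\Omega). \tag{8}$$

We show that the record law induced by (8) is attainable. Changing one symbol multiplies or divides $\mu^{-s}/\mu^s$ by at most $(a/b)^2\leq[\epsilon/(1-\epsilon)]^2$. It therefore changes $m$ by at most

$$1-\left(\frac{1-\epsilon}{\epsilon}\right)^2=\frac{\theta}{\epsilon^2}\leq4\theta .$$

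Under $f\mu^s$, the conditional probability of a value of $z_j$, given $d$ and the earlier symbols, is its probability under $\mu^s$ multiplied by

$$\frac{\mathbb E_{\mu^s}[f\mid d,z_1,\dots,z_j]}{\mathbb E_{\mu^s}[f\mid d,z_1,\dots,z_{j-1}]} .$$

The numerator varies by at most $4\theta|\beta|$ as $z_j$ varies. The denominator is an average of these values and is at least $4/5$. The ratio thus differs from one by at most $5\theta|\beta|\leq\delta$.

By (7), the law of the $j$th record given $d$ and the earlier *symbols* lies in $\mathcal B_i^s$. Its law given $d$ and the earlier *records* is a mixture of such laws, so it also lies in $\mathcal B_i^s$. Fact (B2) and (8) now give

$$\lambda_\beta M'_s+(1-\lambda_\beta)M'_0\in\mathcal A_{i+1}^s .$$

Apply (B1), using a parameter $\beta_1$ when the unit agrees with its parent and $\beta_2$ when it dissents. We obtain (7) for tier $i+1$, with the laws $M'_z$ and the weights

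$$a'=\epsilon(1-\Omega)(1-\beta_1\Omega),\qquad b'=(1-\epsilon)(1-\Omega)(1-\beta_2\Omega).$$

The central values $\epsilon(1-\Omega)$ and $(1-\epsilon)(1-\Omega)$ have bias $\theta$. Each can be varied separately by any relative amount up to $\Omega\delta/(5\theta)\geq\delta'$. ∎

Iterating the lemma gives the following criterion.

> **(D)** If some tier is $\delta$-adjustable with bias $\theta$ for some $\delta>0$, and if $\omega(\theta)>5\theta$, then $\rho^*=1/2$ for all sufficiently large $n$.

## Appendix E: Thresholds under abstention

Throughout, $y=\sqrt{\ln k/k}$, the number $\eta\in(0,1)$ is fixed, and $k$ is sufficiently large depending only on $\eta$. The number $d$ of children equals $k$ or is Poisson with mean $k$.

**Proof of Theorems 4(i) and 5(i).** Let $S$ be a sum of $d$ independent variables that equal $+1$ with probability $A$, equal $-1$ with probability $B<A$, and equal $0$ otherwise. The Chernoff bound gives

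$$\Pr(S\leq0)\leq\mathbb E\Big[\big(1-(\sqrt A-\sqrt B)^2\big)^d\Big]\leq e^{-k(\sqrt A-\sqrt B)^2}\leq e^{-k(A-B)^2/2}. \tag{9}$$

This is at most $k^{-1/2}$ if $A-B\geq y$.

For Theorem 5, put $\alpha=0$ in what follows. Call a tier-1 unit *secure* if its voters who are neither dissenting nor reluctant outnumber its dissenting voters. Call a higher unit secure if more than half of its children are secure non-dissenters. By induction, a secure unit reports its own opinion unless it belongs to a dissenting unit that abstains as a whole. In particular, a secure root gives the correct outcome under every mechanism.

In tier 1, the hypothesis on $\theta$ gives

$$A-B=\left(1-\frac\alpha2\right)\theta-\frac\alpha2\ \geq\ \frac{\eta\alpha}2+\left(1-\frac\alpha2\right)(1+\eta)y\ \geq\ y,$$

where the last step uses $(1+\eta)y\leq\eta$. So a tier-1 unit is insecure with probability at most $k^{-1/2}$.

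Suppose that this bound holds in some tier. Security depends only on variables strictly below a unit. In the next tier, we may therefore apply (9) with $A\geq\epsilon(1-k^{-1/2})$ and $B=1-A$. Then $A-B\geq\theta-2k^{-1/2}\geq y$, and the bound holds again. ∎

**An estimate for the overlap.** Take $x=(1-\eta/2)y$ in (6). The sum $S$ has mean $kx$. Its variance is $k(1-x^2)$ for fixed $d$ and $k$ for Poisson $d$. In either case it is a sum of $\lceil k\rceil$ independent, identically distributed variables with bounded standardized third moments. The Berry–Esseen theorem gives

$$\Pr(S<0)=\Phi\left(-(1-\eta/2+o(1))\sqrt{\ln k}\right)+O(k^{-1/2})=k^{-(1-\eta/2)^2/2+o(1)},$$

where $\Phi$ is the standard normal distribution function. Since $\omega$ is nonincreasing,

$$\omega(x)\geq k^{-1/2+\eta/4}\geq10y\qquad\text{for all }0<x\leq(1-\eta/2)y. \tag{10}$$

**Proof of the rest of Theorem 4.** In tier $0$, let $M_z$ be the point mass at the ballot $z$. By letting reluctant voters abstain with probabilities that depend on whether they dissent, a mechanism can achieve (7) for all

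$$\epsilon(1-\alpha)\leq a'\leq\epsilon,\qquad(1-\epsilon)(1-\alpha)\leq b'\leq1-\epsilon. \tag{11}$$

Taking $a=\epsilon(1-\alpha/2)$ and $b=(1-\epsilon)(1-\alpha/2)$ shows that tier $0$ is $(\alpha/2)$-adjustable with bias $\theta$. For odd $k$, we have $\omega(\theta)=2[1-h_k(\epsilon)]$. Criterion (D) therefore proves the last assertion of the theorem.

For (ii), write $\bar\alpha=\alpha/(2-\alpha)$ and assume $\theta\leq(1-\eta)(\bar\alpha+y)$. There are three cases.

*Case 1: $\theta\leq(1-\eta/2)y$.* The conclusion follows from (10) and (D).

*Case 2: $\theta\leq\bar\alpha$.* Then $\epsilon(1-\alpha)\leq1-\epsilon$, so (11) permits $a'=b'=1-\epsilon$. The proof of part (a) of the lemma applies.

*Case 3: neither inequality holds.* The assumption on $\theta$ then implies $\eta y/2\leq\bar\alpha\leq y/\eta$. Hence $\alpha$ and $\theta$ both have order $y$, with constants that depend only on $\eta$. Choose

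$$\delta=\frac{\eta\alpha}{2},\qquad a=\frac{\epsilon(1-\alpha)}{1-\delta},\qquad b=\frac{1-\epsilon}{1+\delta}.$$

Since $2\delta\leq\alpha$, we have $(1-\alpha)(1+\delta)\leq1-\delta$. All relative changes of $a$ and $b$ by at most $\delta$ therefore satisfy (11), and $a/b\leq\epsilon/(1-\epsilon)$. Also $a>b$, because $\theta>\bar\alpha$. Thus tier $0$ is $\delta$-adjustable with a bias $x\leq\theta$, and

$$x=\theta-\frac\alpha2+\delta+O(y^2)\leq(1-\eta)y+O(y^2)\leq(1-\eta/2)y .$$

We have $\delta<\bar\alpha<\theta$, and $\delta/\theta$ is bounded below by a positive constant. By part (b) of the lemma and (10), tier $1$ is $\delta'$-adjustable with $\delta'$ at least a constant multiple of $k^{-1/2+\eta/4}$. This exceeds $\theta=O(y)$ for large $k$. Part (a) and (B3) complete the proof. ∎

**Proof of Theorem 5(ii).** We allow only dissenting voters to abstain. For large $k$, we have $\theta\leq1/5$ and, by (10), $\omega(\theta)\geq10\theta$.

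First suppose that $\pi$ is any law supported on $\{0,\dots,D\}$ for which $\omega(\theta)\geq10\theta$. We show that tier $1$ is adjustable. Let $P^s$ be the law of the record of a tier-1 unit with opinion $s$ when each dissenting voter abstains independently with probability $1/2$. Since $1-\epsilon\geq2/5$, every ballot vector $z\in\{+,0,-\}^d$ satisfies

$$P^s(z)\geq\pi(d)\,5^{-D}. \tag{12}$$

In such a unit, the non-dissenters vote $s$, and the mechanism may choose freely which other voters abstain. Consequently, $\mathcal A_1^s$ contains every probability law that agrees with $P^s$ on the joint distribution of $d$ and the set of positions with ballot $s$.

Let $M_0$ be the law under which $d$ has law $\pi$ and everyone abstains. Put

$$\gamma=5^{-D},\qquad M_s=\frac{P^s-\gamma M_0}{1-\gamma},\qquad a=\epsilon(1-\gamma),\qquad b=(1-\epsilon)(1-\gamma),\qquad\delta=\frac{\gamma}{10}.$$

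By (12), $M_+$ and $M_-$ are probability laws. For $|a'-a|\leq\delta a$ and $|b'-b|\leq\delta b$, the measure in (7) equals

$$rP^++(1-r)P^-+\zeta,\qquad \zeta=(a'-a)(M_s-M_0)+(b'-b)(M_{-s}-M_0),$$

where $r\in\{\epsilon,1-\epsilon\}$ is the probability that the unit has opinion $+1$. On the vectors of each length $d$, the signed measure $\zeta$ has total mass zero and $\ell^1$ norm at most $2\delta\pi(d)$.

Let $\zeta'$ be the image of $\zeta$ under the map that replaces every ballot $-1$ by $0$. This map preserves the positions of the ballots $+1$, so adding $\zeta-\zeta'$ to a law does not change their joint distribution with $d$. The measure $\zeta'$ is supported on vectors with no ballot $-1$ and has mass zero for each $d$. Adding it therefore does not change the joint distribution of $d$ and the positions of the ballots $-1$.

Both $|\zeta-\zeta'|$ and $|\zeta'|$ are pointwise at most $4\delta\pi(d)$, and $r,1-r\geq2/5$. By (12), the measures

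$$P^++\frac{\zeta-\zeta'}{r}\qquad\text{and}\qquad P^-+\frac{\zeta'}{1-r}$$

are nonnegative. They therefore lie in $\mathcal A_1^+$ and $\mathcal A_1^-$, respectively. Fact (B1) gives (7), so tier $1$ is $\delta$-adjustable with bias $\theta$.

By the lemma, $\delta$ at least doubles in each further tier until it reaches $\theta$. Since $2^{3D+4}\cdot5^{-D}/10>1$, we conclude that

$$\mathcal A_n^+\cap\mathcal A_n^-\neq\emptyset\qquad\text{for all }n\geq3D+6. \tag{13}$$

Taking $D=k$ proves the assertion for homogeneous systems.

For a Poisson system with $n\geq24$ tiers, take $D=\lfloor n/4\rfloor$ and truncate the tree by keeping only the first $D$ children of each unit. Discarding signs cannot decrease $\omega(\theta)$, so (13) applies to the truncated tree. The two trees differ with probability at most

$$\tau_n=nk^n\Pr(d>D)\leq\frac{nk^{n+D}}{D!},$$

which tends to zero as $n\to\infty$.

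Use the mechanism given by (13) when the trees coincide, and let nobody abstain otherwise. Under either correct outcome, the law of the record is within total variation distance $\tau_n$ of the same law. By (B3), $\rho^*\leq\frac12+\tau_n$, and hence $\rho^*\to\frac12$. ∎
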